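# Accelerated Distributed Dual Averaging beyond Algebraic Connectivity: Tight Bounds for Edge Addition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much distributed dual averaging (DDA) can be accelerated by adding edges to the network. Liu, Chen and Hero select edges that raise the algebraic connectivity, and they average with symmetric Laplacian weights. We keep the DDA iteration, allow any doubly stochastic weights with diagonal at least 1/2, and determine the worst-case limit up to absolute constants. Suppose that the initial network has $n$ nodes, degrees at most $\Delta$ and at most $c$ cut nodes, and that $k\le n/20-1$ edges are added. The best error after $T$ iterations, averaged over the agents, is of order $\min\{1,\sqrt{\Gamma/T}\}$, where
$$\Gamma=\frac{n\Delta}{k+\Delta}+\frac{nc}{(k+1)^2}.$$
In particular, every 2-connected network of bounded degree attains the factor $O(n/(k+1))$, whereas symmetric weights on a ring cannot beat its square. The upper bound uses one fixed matrix, built from a circulation, and an analysis of DDA that does not require fast mixing. The lower bound covers all edge schedules, time-varying weights and non-increasing step sizes. With one new edge per time step and fixed accuracy, the worst-case convergence time on 2-connected networks of bounded degree falls from $\Omega(n^{2/3})$ to $\Theta(\sqrt n)$.

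## I. Introduction

In distributed optimization, agents minimize the average of their local costs by exchanging messages with their neighbors. A standard method for nonsmooth and constrained problems is distributed dual averaging (DDA) [2]. Up to logarithms, it reaches accuracy $\epsilon$ in $O(\epsilon^{-2}/(1-\sigma_2(\mathbf P)))$ iterations, where $\sigma_2(\mathbf P)$ is the second largest singular value of the weight matrix. We call the multiplier of $\epsilon^{-2}$ the *network factor*.

Liu, Chen and Hero [1] proposed to reduce this factor by adding edges, chosen offline so that the algebraic connectivity grows. Their work raises three questions. a) How small can $k$ new edges make the network factor? b) Is algebraic connectivity the right design objective? c) Which features of the initial network limit the acceleration? We answer the first question up to constants in the worst case. The answer to the second is no, and the limiting features are cut nodes and nodes of large degree.

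### A. Prior and related work

Edge addition for algebraic connectivity was studied by Ghosh and Boyd [3] and by Kolla et al. [4]. Yalamanchili and Bhaskara [5] recently obtained a constant-factor approximation. As noted in [5], even the best $k$ edges raise the algebraic connectivity of a path only to $O(k^2/n^2)$. Nonsymmetric weights cannot improve a bound based on $\sigma_2$, because symmetrizing $\mathbf P$ never increases $\sigma_2$. A lower bound for DDA with static Laplacian weights appears in [2, Proposition 1].

Non-reversibility is known to accelerate Markov chains. Liftings [6], [7] achieve this by enlarging the state space. Without lifting, every doubly stochastic chain on a ring has mixing time $\Omega(n^2)$ [8]. The closest work to ours is by Gerencsér and Hendrickx [9], [10]. They obtain an eigenvalue gap of order $k/n$, up to logarithms, on a directed ring with $k$ random interconnected hubs. Feng and Gerencsér [11] bound the mixing time of a ring with a fixed number of random chords. These constructions all start from a ring, whereas ours starts from an arbitrary graph. We also control a different quantity, the relaxation time of Chatterjee [12], who observed that it is of order $n$ for a ring with drift.

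Distributed optimization can also be accelerated by changing the algorithm, through momentum [13] or primal-dual steps with Chebyshev averaging [14]. Incremental methods circulate a single iterate and can be analyzed through return times [15]. Like [1], we keep the DDA iteration and design only the network. Our lower bounds concern DDA and do not apply to these other methods.

### B. Motivation and contributions

DDA needs doubly stochastic weights, but it does not need symmetric ones. Nonsymmetric weights can carry the dual variables around cycles. The difficulty is that a general graph has no spanning cycle, and a node cannot keep apart the streams that pass through it.

Our contributions are threefold.

First, for every connected graph we construct at most $k$ edges and one weight matrix with relaxation time $O(\Gamma)$ (Theorem 1). Every 2-connected graph admits relaxation time at most $2(n-1)$ with no new edge.

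Second, we show that the relaxation time bounds the network factor of DDA, even when the mixing time is quadratically larger (Theorem 2).

Third, we construct networks on which no choice of edges, schedule, admissible weights and step sizes does better (Theorem 3). No logarithm separates the upper and lower bounds.

The source paper states a rate in [1, Theorem 2], but the last step of its proof omits a term equal to $RL/\sqrt{T(1-\sigma_2(\mathbf P_0))}$, where $\mathbf P_0$ is the initial weight matrix. We therefore compare with the method of [1] itself, through a lower bound for all symmetric admissible weights.

### C. Outline

Section II gives the background, and Section III states the design problem. Section IV constructs the edges and weights. Section V contains the upper and lower bounds for DDA. Section VI gives examples, and Section VII concludes. The longer proofs are in the appendices.

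## II. Preliminaries: Graphs, Distributed Optimization and Dual Averaging

### A. Graph representation

Graphs are simple and undirected, with $n\ge2$ nodes. A *cut node* of a connected graph is a node whose removal disconnects it. A connected graph with at least three nodes and no cut node is *2-connected*. A *block* is a maximal connected subgraph with no cut node of its own, so it is a single edge or is 2-connected. We use two known results.

**Fact 1** ($st$-numbering [16]). For any two distinct nodes $a,a'$ of a block, the block has an acyclic orientation whose only source is $a$ and whose only sink is $a'$.

The usual statement takes $a,a'$ adjacent. Otherwise, add the edge $aa'$, orient the block, and delete that edge. Every node lies on a directed path from $a$ to $a'$.

**Fact 2** (expanders, see [17]). There are constants $d_0\ge1$ and $\lambda_0>0$ such that, for every $N\ge2$, some graph on $N$ nodes has degrees at most $d_0$ and algebraic connectivity at least $\lambda_0$.

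Throughout, $\|\cdot\|$ is the Euclidean or spectral norm and $\mathbf J=\mathbf 1\mathbf 1^T/n$. Constants in $O,\Omega,\Theta$ are absolute unless stated otherwise.

### B. Distributed optimization

The agents solve
$$\min_{\mathbf x\in\mathcal X}\ f(\mathbf x):=\frac1n\sum_{i=1}^n f_i(\mathbf x).\tag{1}$$
Each $f_i:\mathbb R^p\to\mathbb R$ is convex and $L$-Lipschitz. The set $\mathcal X$ is closed and convex, contains the origin, and may be unbounded. The proximal function $\psi\ge0$ is continuous and 1-strongly convex, with $\psi(\mathbf 0)=0$. Some minimizer $\mathbf x^*$ satisfies $\psi(\mathbf x^*)\le R^2$, so $\|\mathbf x^*\|\le\sqrt2R$.

### C. Distributed dual averaging

Starting from $\mathbf z_i(0)=\mathbf 0$, agent $i$ computes
$$\mathbf x_i(t)=\arg\min_{\mathbf x\in\mathcal X}\Big\{\mathbf z_i(t)^T\mathbf x+\frac{\psi(\mathbf x)}{\alpha_t}\Big\},\qquad
\mathbf z_i(t+1)=\sum_j[\mathbf P_t]_{ij}\mathbf z_j(t)+\mathbf g_i(t).\tag{2}$$
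Here $\mathbf g_i(t)\in\partial f_i(\mathbf x_i(t))$, and the step sizes $\alpha_t>0$ are non-increasing.

A matrix is *admissible* for a graph if it is doubly stochastic, its off-diagonal entries vanish outside the edges, and its diagonal entries are at least $1/2$. The Laplacian weights of [1] are admissible and symmetric.

With $\hat{\mathbf x}_i(T)=\frac1T\sum_{t=0}^{T-1}\mathbf x_i(t)$, we measure
$$\mathrm{Err}(T)=\frac1n\sum_{i=1}^n f(\hat{\mathbf x}_i(T))-f(\mathbf x^*).$$
Corollary 1 gives guarantees for each individual agent.

The *relaxation time* $\tau(\mathbf P)$ is the reciprocal of the second smallest singular value of $\mathbf I-\mathbf P$ [12]. Equivalently, it is the least $\tau$ such that
$$\|\mathbf y-\mathbf J\mathbf y\|\le\tau\|(\mathbf I-\mathbf P)\mathbf y\|\quad\text{for all }\mathbf y\in\mathbb R^n.\tag{3}$$

## III. Problem Formulation

### A. Edge and weight selection

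Let $\mathfrak G(n,\Delta,c)$ be the class of connected graphs with $n$ nodes, degrees at most $\Delta$ and at most $c$ cut nodes, where $3\le\Delta\le n$ and $0\le c\le n$.

A *design with budget $k$* for an initial graph $\mathcal G_0$ consists of at most $k$ new edges, a sequence of matrices admissible for the enlarged graph, and step sizes. A matrix may put zero weight on an edge, so this covers every schedule of the new edges. As in [1], the design is made offline. We define
$$\mathrm{Err}^*(\mathcal G_0,k,T)=\inf_{\text{designs}}\ \sup\ \mathrm{Err}(T).$$
The supremum is over the problems of Section II-B with the given $R$ and $L$, and over the subgradients returned. The answer will be expressed through
$$\Gamma=\frac{n\Delta}{k+\Delta}+\frac{nc}{(k+1)^2}.\tag{4}$$

### B. Edge scheduling

In the evolving network of [1], at most one edge is added per time step. For this model we let the designer also choose when DDA starts. The *convergence time* $T_\epsilon(\mathcal G_0)$ is the least number of time steps, including any initial wait, in which some design guarantees error at most $\epsilon RL$.

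## IV. Optimization Methods for Topology and Weight Design

In this section we reduce the relaxation time to hitting times. We then control the hitting times by two concave flow programs.

### A. From circulations to relaxation time

A *flow* is a nonnegative matrix $\mathbf F$ with $F_{uv}=0$ unless $uv$ is an edge. The *load* of a node is the larger of its inflow and outflow, and the node is *balanced* if these are equal. A *circulation* is balanced everywhere. Put $\mathbf Q(\mathbf F)=\mathrm{diag}(\mathbf F\mathbf 1)-\mathbf F$. For a circulation,
$$\mathbf Q(\mathbf F)^T=\mathbf Q(\mathbf F^T),\quad \mathbf 1^T\mathbf Q(\mathbf F)=\mathbf 0,\quad \mathbf y^T\mathbf Q(\mathbf F)\mathbf y=\tfrac12\sum_{u,v}F_{uv}(y_u-y_v)^2.\tag{5}$$
If its loads are at most $C$, then $\mathbf I-\mathbf Q(\mathbf F)/(2C)$ is admissible. We identify functions on the nodes with vectors.

**Lemma 1.** Let $\mathbf P$ be doubly stochastic, let $\mathbf Q=\mathbf I-\mathbf P$, and let $S$ be a nonempty set of nodes. Suppose that functions $h,h'$ with values in $[0,H]$ satisfy $\mathbf Qh\ge1$ and $\mathbf Q^Th'\ge1$ outside $S$. Suppose also that, for some $\kappa>0$, we have $\mathbf y^T\mathbf Q\mathbf y\ge\kappa\|\mathbf y_S\|^2$ whenever $\sum_{v\in S}y_v=0$. Then
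$$\tau(\mathbf P)\le H+(1+H)/\kappa.$$
If $|S|=1$, then $\tau(\mathbf P)\le H$.

**Proof:** See Appendix A. ∎

The functions $h$ and $h'$ bound the times that the chain and its reversal need to reach $S$. The new edges will be placed inside $S$.

### B. Weights on a single block

**Lemma 2.** Let $a$ be a node of a block $\mathcal B$, and let $w>0$ be a function on $\mathcal B\setminus\{a\}$ with sum $W$. There are a circulation $\mathbf F$ on $\mathcal B$ with loads at most 1, and functions $h,h':\mathcal B\to[0,W]$ vanishing at $a$, such that
$$\mathbf Q(\mathbf F)h=\mathbf Q(\mathbf F^T)h'=w\quad\text{on }\mathcal B\setminus\{a\}.$$

**Proof:** See Appendix B. ∎

The flow maximizes a weighted sum of logarithms of node throughputs. This objective is familiar from proportional fairness [18] and graph entropy [19]. Its optimality condition bounds the travel time along *every* directed path. It therefore does no harm that the chain switches paths wherever they meet.

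**Proposition 1.** Every 2-connected graph has an admissible matrix with $\tau(\mathbf P)\le2(n-1)$.

**Proof:** Take $w=1$ in Lemma 2 and $\mathbf P=\mathbf I-\mathbf Q(\mathbf F)/2$. Apply Lemma 1 to $S=\{a\}$ and the functions $2h,2h'$. ∎

### C. Edge selection

To gain a factor $K$, we circulate up to $K$ units of flow. They must enter and leave the old graph at $O(K)$ nodes, without overloading any node.

**Lemma 3.** Let $\mathcal C$ be an acyclically oriented graph, possibly a single node, with degrees at most $\Delta$. Suppose that at most $K_0$ nodes are sources or sinks. Let $w>0$ be a function on $\mathcal C$ with sum $n$, let $K\ge1$, and put $\Lambda=\min\{\Delta+1,3K\}$. Then there exist:

- a set $S$ containing all sources and sinks, with $|S|\le K_0+4K$;
- a flow $\mathbf F$ with loads at most 1 that is balanced outside $S$;
- functions $h,h':\mathcal C\to[0,2\Lambda n/K]$ with $\mathbf Q(\mathbf F)h=\mathbf Q(\mathbf F^T)h'=w$ outside $S$.

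**Proof:** See Appendix C. ∎

We apply Lemma 3 to a central part of the tree of blocks, and Lemma 2 to the remaining blocks. An expander on $S$ then closes the flow into a circulation.

**Theorem 1.** Let $\mathcal G_0\in\mathfrak G(n,\Delta,c)$ and $0\le k\le n$. One can add at most $k$ edges, at most $d_0$ of them at any node, so that the enlarged graph has an admissible matrix with $\tau(\mathbf P)=O(\Gamma)$.

**Proof:** See Appendix D. ∎

## V. Convergence Analysis of DDA under Edge Addition

The analyses in [1], [2] bound the disagreement of the dual variables at every iteration, which requires mixing. Our matrices need not mix quickly. We instead bound the disagreement of the running averages, and charge it to the decrease of a potential caused by the averaging step.

**Theorem 2.** Let $\mathbf P_t=\mathbf P$ be admissible with $\tau=\tau(\mathbf P)<\infty$. Put $s=\lceil4\tau\rceil$ and $\alpha_t=R/(L\sqrt{sT})$. Then
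$$\mathrm{Err}(T)=O\big(RL\min\{1,\sqrt{\tau/T}\}\big).$$

**Proof:** See Appendix E. ∎

**Corollary 1.** In the setting of Theorem 2:

a) After $O(\tau\log n)$ further averaging rounds, every agent holds a point $\tilde{\mathbf x}_i\in\mathcal X$ with $f(\tilde{\mathbf x}_i)-f(\mathbf x^*)\le2\,\mathrm{Err}(T)$.

b) If $\mathcal X=\mathbb R^p$ and $\psi=\frac12\|\cdot\|^2$, then with no further rounds every agent has $f(\hat{\mathbf x}_i(T))-f(\mathbf x^*)=O(RL\sqrt{\tau/T}\log n)$.

**Proof:** See Appendix E. ∎

We turn to lower bounds. For an integer $s\ge1$, call a sequence of doubly stochastic matrices *$s$-slow* if some $\mathbf b\in[-1,1]^n$ with $\mathbf 1^T\mathbf b=0$ satisfies
$$\mathbf b^T\mathbf P_{t+r-1}\cdots\mathbf P_t\,\mathbf b\ge n/20\qquad(t\ge0,\ 0\le r<s).\tag{6}$$
The empty product is $\mathbf I$.

**Lemma 4.** Let the weights be $s$-slow. For every $T$ and all non-increasing step sizes, there are a problem with $p=2$ and a choice of subgradients such that
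$$\mathrm{Err}(T)=\Omega\big(RL\min\{1,\sqrt{s/T}\}\big).$$

**Proof:** See Appendix F. ∎

**Proposition 2.** Let $0\le k\le n/20-1$. Each statement below holds for every choice of at most $k$ new edges.

a) On a certain 2-connected graph with degrees at most $\Delta$, every admissible sequence is $s$-slow with $s=\Omega(n\Delta/(k+\Delta))$. For $\Delta=3$ this graph is the ring.

b) Let $c\ge16(k+1)$. On a certain graph in $\mathfrak G(n,3,c)$, every admissible sequence is $s$-slow with $s=\Omega(nc/(k+1)^2)$.

c) On the ring, and hence on the path, every *symmetric* admissible sequence is $s$-slow with $s=\Omega(n^2/(k+1)^2)$.

**Proof:** See Appendix G. ∎

Combining these results gives the limit of acceleration by edge addition.

**Theorem 3.** For $0\le k\le n/20-1$ and every $T\ge1$,
$$\max_{\mathcal G_0\in\mathfrak G(n,\Delta,c)}\mathrm{Err}^*(\mathcal G_0,k,T)=\Theta\Big(RL\min\Big\{1,\sqrt{\Gamma/T}\Big\}\Big).$$
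A fixed matrix and a constant step size attain this bound.

**Proof:** Theorems 1 and 2 give the upper bound. If $c<16(k+1)$, the second term of (4) is at most 16 times the first, and the lower bound follows from Lemma 4 and Proposition 2a. Otherwise, use whichever of Propositions 2a and 2b corresponds to the larger term. ∎

By Theorem 2, it follows that the relaxation time in Theorem 1 is also optimal in the worst case over this range of $k$.

**Corollary 2.** Fix $\Delta\ge3$, and let at most one edge be added per time step. For all sufficiently small $\epsilon$,
$$\max_{\mathcal G_0\in\mathfrak G(n,\Delta,c)}T_\epsilon(\mathcal G_0)=\Theta\Big(\frac1{\epsilon^2}+\frac{\sqrt n}{\epsilon}+\Big(\frac{nc}{\epsilon^2}\Big)^{1/3}\Big).$$
The constants and the threshold on $\epsilon$ depend only on $\Delta$. With symmetric weights, the ring requires $\Omega(\epsilon^{-2}+(n/\epsilon)^{2/3})$ time steps.

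**Proof:** Put $\gamma_T=1+n/T+nc/T^2$. Install the edges of Theorem 1 for $k=\min\{\lfloor T/2\rfloor,n\}$, and then run DDA for the remaining steps. The error is $O(RL\sqrt{\gamma_T/T})$.

Conversely, $T$ time steps allow at most $T$ edges and $T$ iterations. If $T\le n/20-1$, Theorem 3 with $k=T$ gives worst-case error $\Omega(RL\min\{1,\sqrt{\gamma_T/T}\})$. Otherwise $\gamma_T=O(1)$, and the same bound follows from Lemma 4 because every sequence is 1-slow. Solving $\gamma_T/T=\Theta(\epsilon^2)$ gives the first claim.

For symmetric weights, repeat the lower bound with Proposition 2c and $\gamma_T=1+n^2/T^2$. ∎

## VI. Examples

**One edge can save a factor of order $n$.** On a path, every doubly stochastic matrix is symmetric. Its network factor is therefore $\Omega(n^2)$ for all admissible weights. Joining the two ends multiplies the algebraic connectivity by only $4\cos^2(\pi/(2n))<4$. By Proposition 1 and Theorem 2, it lowers the network factor to $O(n)$. With symmetric weights, the same factor requires $\Omega(\sqrt n)$ new edges, however they are selected and scheduled.

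**Networks of bounded degree.** The table collects the results for $k\le n/20-1$. The last column is for a fixed small accuracy.

| Initial network | Weights | Network factor with $k$ new edges | Time with one edge per step |
|---|---|---|---|
| Ring | symmetric, as in [1] | $\Omega(n^2/(k+1)^2)$ | $\Omega(n^{2/3})$ |
| Ring | best admissible | $\Theta(n/(k+1))$ | $\Theta(\sqrt n)$ |
| Any 2-connected graph | best admissible | $O(n/(k+1))$ | $O(\sqrt n)$ |
| Worst connected graph | best admissible | $\Theta(n^2/(k+1)^2)$ | $\Theta(n^{2/3})$ |

After $T$ additions, a ring still has diameter $\Omega(n/T)$. Thus order $\sqrt n$ steps are needed just for information to cross it.

## VII. Conclusions

We determined, up to absolute constants, the worst-case error of DDA when $k$ edges may be added and the admissible weights may be chosen freely. On 2-connected networks of bounded degree, circulations reduce the network factor to the square root of what symmetric weights can achieve on a ring. Cut nodes remove this gain gradually, as described by (4).

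Several questions remain open. We do not know whether a comparable bound holds for the total variation mixing time on all 2-connected graphs once $k$ is large. Our analysis uses the Euclidean norm and diagonal weights of at least $1/2$. Finally, Theorem 3 is a worst-case statement, and it would be useful to find near-optimal designs for each individual graph.

## Appendix A: Proof of Lemma 1

Let $U$ be the complement of $S$. Since $h\ge0$, we have $h_U\ge\mathbf 1+\mathbf P_{UU}h_U$. Iterating this inequality shows that $\mathbf G=\sum_{r\ge0}\mathbf P_{UU}^r=\mathbf Q_{UU}^{-1}$ exists and has row sums at most $H$. Using $h'$, its column sums are also at most $H$. For a nonnegative matrix, the squared norm is at most the largest row sum times the largest column sum. Hence $\|\mathbf G\|\le H$.

Let $\mathbf E$ be the $n\times|S|$ matrix equal to $\mathbf I$ on the rows in $S$ and to $\mathbf G\mathbf P_{US}$ on the rows in $U$. Then $\mathbf Q\mathbf E$ vanishes on $U$. The rows of $\mathbf E$ sum to 1, because $\mathbf P_{US}\mathbf 1=\mathbf Q_{UU}\mathbf 1$. Its columns sum to at most $1+H$. Thus $\|\mathbf E\|\le\sqrt{1+H}$. Define $\mathbf E'$ in the same way from $\mathbf P^T$. It satisfies the same bound.

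Given $\mathbf y$, subtract a constant so that $\mathbf y_S$ sums to zero. This changes neither side of (3). Put $\mathbf b=\mathbf Q\mathbf y$, $\mathbf u=\mathbf E\mathbf y_S$ and $\mathbf u'=\mathbf E'\mathbf y_S$. The vector $\mathbf y-\mathbf u$ vanishes on $S$ and equals $\mathbf G\mathbf b_U$ on $U$. So $\|\mathbf y-\mathbf u\|\le H\|\mathbf b\|$.

The vectors $\mathbf u,\mathbf u',\mathbf y$ agree on $S$, while $\mathbf Q\mathbf u$ and $\mathbf Q^T\mathbf u'$ vanish on $U$. Therefore
$$\kappa\|\mathbf y_S\|^2\le\mathbf u^T\mathbf Q\mathbf u=\mathbf u'^T\mathbf Q\mathbf u=\mathbf u'^T\mathbf Q\mathbf y\le\sqrt{1+H}\,\|\mathbf y_S\|\,\|\mathbf b\|.$$
It follows that $\|\mathbf u\|\le(1+H)\|\mathbf b\|/\kappa$. Since $\|\mathbf y-\mathbf J\mathbf y\|\le\|\mathbf y-\mathbf u\|+\|\mathbf u\|$, the bound follows. If $|S|=1$, then $\mathbf u=\mathbf 0$. ∎

## Appendix B: Proof of Lemma 2

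Choose a neighbor $a'$ of $a$ in $\mathcal B$, and orient $\mathcal B$ by Fact 1. For a random directed path from $a$ to $a'$, let $\rho(v)$ be the probability that it contains $v$. Choose the distribution of the path to maximize $\sum_{v\ne a}w(v)\log\rho(v)$. Every node lies on some such path, so the maximum is finite and $\rho>0$.

Moving the distribution toward a single path $\pi$ cannot increase the objective. Differentiating gives
$$\sum_{v\in\pi\setminus\{a\}}\frac{w(v)}{\rho(v)}\le W\quad\text{for every directed path }\pi\text{ from }a\text{ to }a'.\tag{7}$$
Every directed path extends to one from $a$ to $a'$, so (7) holds for all directed paths.

Let $F_{uv}$ be the probability that the random path uses the arc $(u,v)$, and set $F_{a'a}=1$. This is a circulation with load $\rho(v)\le1$ at $v$. Put $h(a)=h'(a)=0$, and for $v\neq a$ define
$$h(v)=\frac{w(v)+\sum_uF_{vu}h(u)}{\rho(v)},\qquad h'(v)=\frac{w(v)+\sum_uF_{uv}h'(u)}{\rho(v)}.$$
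The first recursion is evaluated in reverse topological order, and the second in topological order. They are exactly the required equations.

We have $h(a')=w(a')/\rho(a')$. For any other $v\ne a$, the value $h(v)$ is at most $w(v)/\rho(v)$ plus the largest value of $h$ at an out-neighbor. Following maximizing out-neighbors to $a'$ and using (7) gives $h\le W$. Following in-neighbors to $a$ gives $h'\le W$. ∎

## Appendix C: Proof of Lemma 3

Put $m=n/K$.

*Step 1: a path packing.* Assign weights $\mu_\pi\ge0$ to all directed paths, with arbitrary endpoints and including single nodes. Write $\rho(v)=\sum_{\pi\ni v}\mu_\pi$, and solve
$$\text{maximize}\quad\sum_vw(v)\log\rho(v)-m\sum_\pi\mu_\pi\qquad\text{subject to}\quad\rho\le1.$$
The feasible set is compact and contains a point with $\rho>0$. So a maximizer exists and has $\rho>0$.

Scaling $\mu$ down cannot improve the objective, which gives
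$$\sum_\pi\mu_\pi\le n/m=K.\tag{8}$$
Let $Z=\{v:\rho(v)=1\}$. The weight of a path that avoids $Z$ can be increased feasibly, so
$$\sum_{v\in\pi}\frac{w(v)}{\rho(v)}\le m\quad\text{for every directed path }\pi\text{ avoiding }Z.\tag{9}$$

*Step 2: collecting the endpoints.* Give each node the total weight of the paths ending there, and process the nodes in topological order. When $v$ is processed, it holds its own amount plus an amount $r(v)$ received from earlier nodes. If $v$ is not a sink and holds less than 1, it passes everything to one out-neighbor. Otherwise it keeps the amount and joins a set $S_0$.

Make a second, independent sweep in reverse order. It uses the weights of the paths starting at each node, in-neighbors in place of out-neighbors, and sources in place of sinks. Let $r'(v)$ be the amount received in this sweep. The set $S_0$ now contains all sources and sinks, and $|S_0|\le K_0+2K$ by (8).

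On each arc, let $\mathbf F$ be the weight of the paths using it, plus the amounts passed across it in the two sweeps. All three are counted in the direction of the arc. Put
$$\ell(v)=\rho(v)+r(v)+r'(v).$$
Let $e(v)$ be the weight of the paths ending at $v$. The outflow of $v$ consists of $\rho(v)-e(v)$ from the paths, $r'(v)$ from the second sweep, and $e(v)+r(v)$ if $v$ passed on its amount in the first sweep. The inflow is computed symmetrically. So both equal $\ell(v)$ outside $S_0$, and both are at most $\ell(v)$ everywhere.

Each neighbor sends $v$ less than 1, and does so in at most one sweep. Hence $\ell\le\Delta+1$. Each of $\rho,r,r'$ is at most $K$, by (8) and acyclicity. Thus $\ell\le\Lambda$.

*Step 3: stopping long excursions.* Set $h=0$ on $S_0$. Process the other nodes in reverse topological order, computing
$$\tilde h(v)=\frac{w(v)+\sum_uF_{vu}h(u)}{\ell(v)}.$$
If $v\in Z$ and $\tilde h(v)>m$, put $v$ in a set $S_1$ and set $h(v)=0$. Otherwise set $h(v)=\tilde h(v)$. Then $\mathbf Q(\mathbf F)h=w$ outside $S_0\cup S_1$, and $h\le m$ on $Z\cup S_0$.

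Outside $Z\cup S_0$, the value $h(v)$ is at most $w(v)/\rho(v)$ plus the largest value of $h$ at an out-neighbor. Follow maximizing out-neighbors until $Z\cup S_0$ is reached. Inequality (9) then gives $h\le2m$.

We bound $|S_1|$ by a version of Kac's return-time identity. Summing the definition of $\tilde h$ gives
$$\sum_{v\notin S_0}\ell(v)\tilde h(v)\le n+\sum_{u\notin S_0}\ell(u)h(u).$$
The terms outside $S_1$ cancel, so $\sum_{v\in S_1}\ell(v)\tilde h(v)\le n$. Each term exceeds $m$, because $\ell\ge1$ on $Z$. Hence $|S_1|\le K$.

The same procedure applied to $\mathbf F^T$ gives a function $h'\le2m$ and a set $S_2$ with $|S_2|\le K$. Take $S=S_0\cup S_1\cup S_2$, divide $\mathbf F$ by $\Lambda$, and multiply $h$ and $h'$ by $\Lambda$. ∎

## Appendix D: Proof of Theorem 1

Let $K=\max\{1,\lfloor k/(3d_0)\rfloor\}$. Then $K=\Theta(k+1)$ and $K\le n$.

*Step 1: the core.* Root the tree of blocks at any node $o$. For a block $\mathcal B$, let $a(\mathcal B)$ be its node closest to $o$. Its children are the blocks $\mathcal B'$ with $a(\mathcal B')\in\mathcal B\setminus\{a(\mathcal B)\}$. Let $D(\mathcal B)$ be the set of nodes of $\mathcal B$ and its descendants, excluding $a(\mathcal B)$.

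Call $\mathcal B$ *heavy* if $D(\mathcal B)$ has more than $n/K$ nodes or more than $c/K$ cut nodes, and *light* otherwise. Ancestors of heavy blocks are heavy. The core $\mathcal C$ is the union of $o$ and the heavy blocks. The heavy blocks with no heavy child have disjoint sets $D(\mathcal B)$, so there are fewer than $2K$ of them.

Orient each heavy block by Fact 1, with source $a(\mathcal B)$. If it has a heavy child $\mathcal B'$, choose one and take $a(\mathcal B')$ as the sink. Otherwise take any other node as the sink. Every cycle lies in one block, so this orientation of $\mathcal C$ is acyclic. Its only source is $o$, and it has fewer than $2K$ sinks.

For every node of $\mathcal G_0$, define
$$w(v)=1+\sum_{\mathcal B\text{ light},\ a(\mathcal B)=v}|D(\mathcal B)|.$$
The sum of $w$ over $\mathcal C$ is $n$. Lemma 3 gives a set $S\ni o$ with $|S|\le6K$, a flow on $\mathcal C$, and functions $h,h'$ on $\mathcal C$.

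*Step 2: the light blocks.* For a light block, the sum of $w$ over $\mathcal B\setminus\{a(\mathcal B)\}$ is $|D(\mathcal B)|$. Apply Lemma 2 with $a=a(\mathcal B)$. Multiply the circulation by $|D(\mathcal B)|/w(a(\mathcal B))<1$, and divide the two functions by the same number. Call the results $\mathbf F_{\mathcal B},h_{\mathcal B},h'_{\mathcal B}$. The equations of Lemma 2 still hold, and $h_{\mathcal B},h'_{\mathcal B}\le w(a(\mathcal B))$.

Extend $h$ away from the core by $h(v)=h(a(\mathcal B))+h_{\mathcal B}(v)$ for $v\in\mathcal B$, and extend $h'$ likewise. Let $\mathbf F^0$ be the sum of the core flow and all the $\mathbf F_{\mathcal B}$. Its loads are at most 2, because the light blocks with $a(\mathcal B)=v$ together contribute less than 1 at $v$.

By (5), the entries of $\mathbf Q(\mathbf F_{\mathcal B})h$ sum to zero. Its entry at $a(\mathcal B)$ is therefore $-|D(\mathcal B)|$. For every $v\notin S$ we obtain
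$$[\mathbf Q(\mathbf F^0)h](v)=w(v)-\sum_{\mathcal B\text{ light},\ a(\mathcal B)=v}|D(\mathcal B)|=1.\tag{10}$$
The same holds for $(\mathbf F^0)^T$ and $h'$.

A node outside the core is reached through light blocks $\mathcal B_1,\dots,\mathcal B_j$ with $a(\mathcal B_1)\in\mathcal C$. At most $\Delta$ blocks meet at a node, so
$$w(a(\mathcal B_1))\le\min\{n,\,1+\Delta n/K\}\le\Lambda n/K.$$
The nodes $a(\mathcal B_2),\dots,a(\mathcal B_j)$ are cut nodes in $D(\mathcal B_1)$. There are at most $c/K$ of them, and each has $w\le|D(\mathcal B_1)|\le n/K$. Thus
$$0\le h,h'\le H:=\frac{3\Lambda n}{K}+\frac{cn}{K^2}=O(\Gamma).$$

*Step 3: the new edges.* If $|S|=1$, then $\mathbf F^0$ is a circulation, because the imbalances sum to zero. Lemma 1 applied to $\mathbf I-\mathbf Q(\mathbf F^0)/4$ then finishes the proof with no new edge. This case includes $K=1$, for which no block is heavy.

Otherwise, place the graph of Fact 2 on $S$, adding those of its edges that are missing. It has at most $3d_0K\le k$ edges.

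The imbalance of $\mathbf F^0$ is supported on $S$, sums to zero, and is at most 1 in absolute value at each node. For $A\subseteq S$, put $\nu=\min\{|A|,|S\setminus A|\}$. The total imbalance of $A$ is at most $\nu$ in absolute value. At least $\lambda_0|A||S\setminus A|/|S|\ge\lambda_0\nu/2$ expander edges leave $A$. By the max-flow min-cut theorem, the imbalance can be cancelled by a flow of at most $2/\lambda_0$ on each expander arc.

Add this flow to $\mathbf F^0$, together with one more unit in both directions on every expander edge. The result is a circulation $\mathbf F$ with loads at most $C=2+d_0(1+2/\lambda_0)$. Put $\mathbf P=\mathbf I-\mathbf Q(\mathbf F)/(2C)$.

The added arcs have both ends in $S$, so (10) and its reversed form remain true for $\mathbf F$. By (5) and Fact 2, the quadratic condition of Lemma 1 holds with $\kappa=\lambda_0/(2C)$. Lemma 1 with the functions $2Ch$ and $2Ch'$ gives $\tau(\mathbf P)=O(H)=O(\Gamma)$. ∎

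## Appendix E: Proofs of Theorem 2 and Corollary 1

Write $\alpha$ for the step size and $\boldsymbol\theta_i(t)=-\alpha\mathbf z_i(t)$. Let
$$\omega(\boldsymbol\theta)=\max_{\mathbf x\in\mathcal X}\{\boldsymbol\theta^T\mathbf x-\psi(\mathbf x)\}.$$
By strong convexity of $\psi$, the convex function $\omega$ has a 1-Lipschitz gradient. Also $\mathbf x_i(t)=\nabla\omega(\boldsymbol\theta_i(t))$ and $\nabla\omega(\mathbf 0)=\mathbf 0$.

The matrix $\mathbf W=2\mathbf P-\mathbf I$ is doubly stochastic. Hence $\|\mathbf I-\mathbf P\|\le1$, so $\tau\ge1$ and $s\le5\tau$.

If $T<s$, then $\|\mathbf x_i(t)\|\le\alpha LT\le R$. Every agent has error at most $3RL$, which proves the theorem and Corollary 1b in this case. Assume from now on that $T\ge s$.

*Step 1: a potential identity.* We have
$$\boldsymbol\theta_i(t+1)=\tfrac12\big(\boldsymbol\theta_i(t)-2\alpha\mathbf g_i(t)\big)+\tfrac12\sum_jW_{ij}\boldsymbol\theta_j(t).$$
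Convexity and smoothness of $\omega$ therefore show that
$$d_i(t):=\sum_jP_{ij}\,\omega(\boldsymbol\theta_j(t))-\alpha\mathbf g_i(t)^T\mathbf x_i(t)+\alpha^2L^2-\omega(\boldsymbol\theta_i(t+1))\ge0.$$
For $\mathbf u\in\mathcal X$, put $V_i(t;\mathbf u)=\omega(\boldsymbol\theta_i(t))+\psi(\mathbf u)-\boldsymbol\theta_i(t)^T\mathbf u$. Then $V_i(t;\mathbf u)\ge\frac12\|\mathbf x_i(t)-\mathbf u\|^2$ and $V_i(t;\mathbf x_i(t))=0$. Moreover,
$$V_i(t+1;\mathbf u)=\sum_jP_{ij}V_j(t;\mathbf u)-\alpha\mathbf g_i(t)^T(\mathbf x_i(t)-\mathbf u)+\alpha^2L^2-d_i(t).\tag{11}$$
The term $d_i(t)$ does not depend on $\mathbf u$, so we can use (11) with two different comparison points.

Let $\bar d(t)=\frac1n\sum_id_i(t)$, and define
$$B_N=\frac1n\sum_iV_i(N;\mathbf x^*)+\sum_{t<N}\bar d(t),\qquad B=\max\{R^2,B_1,\dots,B_T\}.$$
Let $\mathbf X(t)$ be the matrix with rows $\mathbf x_i(t)^T$, and write $|\mathbf X|=\|\mathbf X\|_F/\sqrt n$. For $t\le T$,
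$$|\mathbf X(t)|\le\sqrt{2B}+\sqrt2R\le3\sqrt B.\tag{12}$$

*Step 2: motion along the chain.* Fix $t<T$ and put $D_t=\sum_{t'=\max\{0,t-s\}}^{t-1}\bar d(t')$. Let $I_0,I_1,\dots$ be a Markov chain with transition matrix $\mathbf P$ and $I_0$ uniform. Every $I_r$ is then uniform.

Put $\mathbf u=\mathbf x_{I_0}(t)$ and $v_r=\mathbb E\,V_{I_r}(t-r;\mathbf u)$ for $0\le r\le\min\{s,t\}$. We have $v_0=0$. Since $P_{ii}\ge1/2$,
$$v_{r+1}\ge\tfrac14\,\mathbb E\|\mathbf x_{I_r}(t-r-1)-\mathbf u\|^2.$$
Apply (11) at node $I_r$ and time $t-r-1$, and take expectations. This gives
$$v_{r+1}\le v_r+2\alpha L\sqrt{v_{r+1}}+\bar d(t-r-1).$$
So $v=\max_rv_r$ satisfies $v\le2s\alpha L\sqrt v+D_t$, and hence $\sqrt v\le2s\alpha L+\sqrt{D_t}$. By Jensen's inequality,
$$|\mathbf X(t)-\mathbf P^r\mathbf X(t-r)|\le\sqrt{2v_r}\le\sqrt2\,\big(2s\alpha L+\sqrt{D_t}\big).\tag{13}$$

*Step 3: disagreement of the running averages.* Let $\boldsymbol\Sigma_N=\sum_{t<N}\mathbf X(t)$ with $N\le T$, and let $r<s$. The matrix $(\mathbf I-\mathbf P^r)\boldsymbol\Sigma_N$ is the sum of the differences in (13) over $r\le t<N$, plus at most $2r$ boundary terms bounded by (12).

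We have $\sum_{t<T}D_t\le sB$, so $\sum_{t<T}\sqrt{D_t}\le\sqrt{sTB}$. Also $Ts\alpha L=R\sqrt{sT}\le\sqrt{sTB}$. Therefore
$$|(\mathbf I-\mathbf P^r)\boldsymbol\Sigma_N|\le3\sqrt2\sqrt{sTB}+6s\sqrt B\le11\sqrt{sTB}.$$

Let $\mathbf M=\frac1s\sum_{r<s}\mathbf P^r$. Apply (3) to $\mathbf M\mathbf y$ and use $(\mathbf I-\mathbf P)\mathbf M=(\mathbf I-\mathbf P^s)/s$. As in [12, Lemma 3.1], this gives
$$\|\mathbf M-\mathbf J\|\le2\tau/s\le1/2.\tag{14}$$
Since $\mathbf I-\mathbf J=(\mathbf I-\mathbf M)+(\mathbf M-\mathbf J)(\mathbf I-\mathbf J)$, we obtain
$$|(\mathbf I-\mathbf J)\boldsymbol\Sigma_N|\le22\sqrt{sTB}.\tag{15}$$

*Step 4: closing the estimate.* By convexity, and then by comparing each $\hat{\mathbf x}_i(N)$ with the mean of these points,
$$\sum_{t<N}\frac1n\sum_i\mathbf g_i(t)^T(\mathbf x_i(t)-\mathbf x^*)\ge N\Big[\frac1n\sum_if_i(\hat{\mathbf x}_i(N))-f(\mathbf x^*)\Big]\ge N\,\mathrm{Err}(N)-2L|(\mathbf I-\mathbf J)\boldsymbol\Sigma_N|.$$
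Average (11) over $i$ with $\mathbf u=\mathbf x^*$, and sum over $t<N$. Using (15) and $T\alpha^2L^2\le R^2$, we get
$$B_N+\alpha N\,\mathrm{Err}(N)\le2R^2+44R\sqrt B\le46R\sqrt B.$$
Both terms on the left are nonnegative. Hence $\sqrt B\le46R$. Taking $N=T$ gives $\mathrm{Err}(T)\le46^2RL\sqrt{s/T}$, which proves Theorem 2.

*Proof of Corollary 1.* Let $q=\lceil\log_2n\rceil$. Inequality (14) does not depend on $T$, and it gives $\|\mathbf M^q-\mathbf J\|\le1/n$. So the stochastic matrix $\mathbf M^q$ has entries at most $2/n$. The agents can compute $\tilde{\mathbf x}_i=\sum_j[\mathbf M^q]_{ij}\hat{\mathbf x}_j(T)$ in $qs$ rounds. Convexity of $f$ gives part a.

For part b, we have $\mathbf x_i(t)=\boldsymbol\theta_i(t)$. Set $\mathbf X(t)=\mathbf 0$ for $t<0$. Every row of $\mathbf X(t)-\mathbf P^r\mathbf X(t-r)$ then has norm at most $\alpha Lr$, and
$$(\mathbf I-\mathbf P^r)\boldsymbol\Sigma_T=\sum_{t=0}^{T-1}\big[\mathbf X(t)-\mathbf P^r\mathbf X(t-r)\big]-\mathbf P^r\sum_{t=T-r}^{T-1}\mathbf X(t).$$
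The matrix $\mathbf M^q$ is a convex combination of powers $\mathbf P^r$ with $r\le qs$. Using (12),
$$\|\hat{\mathbf x}_i(T)-\tilde{\mathbf x}_i\|\le\alpha Lqs+\frac1T\sum_j[\mathbf M^q]_{ij}\sum_{t=T-qs}^{T-1}\|\mathbf x_j(t)\|\le\alpha Lqs+\frac{6qs\sqrt B}{T}.$$
This is $O(qR\sqrt{s/T})$, so part b follows from part a. ∎

## Appendix F: Proof of Lemma 4

By scaling, assume $R=L=1$. We may replace $s$ by $\min\{s,T\}$. Take $\mathcal X=\mathbb R_+^2$ and $\psi=\frac12\|\cdot\|^2$. Put
$$\delta=\sqrt{s/T},\qquad A=\frac1T\sum_{t<T}t\alpha_t,\qquad\eta=\frac1{40}.$$

*Case 1: $A\le1/(2\delta)$.* Let $f_i(\mathbf x)=\delta\max\{1-x_1,0\}$ for all $i$, with $\mathbf x^*=(1,0)$. The first coordinate of $\mathbf x_i(t)$ is at most $\delta t\alpha_t$. Hence $\mathrm{Err}(T)\ge\delta(1-\delta A)\ge\delta/2$.

*Case 2: $A>1/(2\delta)$.* With $\mathbf b$ as in (6), let
$$f_i(\mathbf x)=\tfrac13\big[b_i(x_2-x_1)+\eta(|x_1|+|x_2|)\big].$$
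These functions are convex and 1-Lipschitz. On $\mathcal X$ we have $f(\mathbf x)=\eta(x_1+x_2)/3$, so $\mathbf x^*=\mathbf 0$.

Suppose that $\mathbf z_i(t)=\frac13y_i(t)(-1,1)$ for a scalar $y_i(t)$. Then $\mathbf x_i(t)=\frac{\alpha_t}3(y_i(t)^+,y_i(t)^-)$, where $y^\pm=\max\{\pm y,0\}$. The vector $\frac13(b_i-\eta\,\mathrm{sgn}\,y_i(t))(-1,1)$ is a subgradient at this point, with $\mathrm{sgn}\,0=0$. With this choice the form of $\mathbf z_i$ persists, and
$$\mathbf y(t+1)=\mathbf P_t\mathbf y(t)+\mathbf b-\eta\,\mathrm{sgn}\,\mathbf y(t),\qquad\mathbf y(0)=\mathbf 0.$$
Writing $Y_t=\|\mathbf y(t)\|_1/n$, we have $\mathrm{Err}(T)=\frac{\eta}{9T}\sum_{t<T}\alpha_tY_t$.

Unroll the recursion for $r\le s$ steps from time $t$, and take the inner product with $\mathbf b$. Doubly stochastic matrices do not increase the $\ell_1$ or $\ell_\infty$ norm. By (6), each of the $r$ forcing terms contributes at least $n/20-\eta n=\eta n$. Thus
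$$Y_{t+r}+Y_t\ge\eta r.$$
For $2\le N\le T$, take $r=\min\{s,\lfloor N/2\rfloor\}\ge\min\{s,N\}/3$ and sum over $0\le t<N-r$. This gives
$$\sum_{t<N}Y_t\ge\frac\eta{12}N\min\{s,N\}\ge\frac\eta{12}\sum_{t<N}\min\{t,s\}.$$
The outer inequality also holds for $N=1$.

The step sizes are non-increasing, so summation by parts gives $\sum_{t<T}\alpha_tY_t\ge\frac\eta{12}\sum_{t<T}\alpha_t\min\{t,s\}$. Since $\min\{t,s\}\ge\delta^2t$ for $t<T$,
$$\mathrm{Err}(T)\ge\frac{\eta^2\delta^2A}{108}\ge\frac{\eta^2\delta}{216}.\qquad∎$$

## Appendix G: Proof of Proposition 2

Put $j=k+1\le n/20$. Below, $\mathbf P$ is any matrix of the sequence, $\mathbf Q=\mathbf I-\mathbf P$, and $\boldsymbol\Phi$ is a product of $r$ consecutive matrices. If (6) holds for all $r\le r_0$, then the sequence is $s$-slow with $s=\lfloor r_0\rfloor+1\ge r_0$.

*Part a.* Let $d=\min\{\lfloor\Delta/2\rfloor,j\}$, $a=\lceil4j/d\rceil$ and $q=ad$. Then $4j\le q\le5j$ and $4\le a\le q\le n/4$.

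Arrange $a$ hubs in a cyclic order, and join each consecutive pair by $d$ internally disjoint paths. Distribute the other $n-a$ nodes so that each path has $\ell$ or $\ell+1$ interior nodes. Then $q\ell\ge n-a-q\ge n/2$, so $\ell\ge n/(10j)\ge2$. This graph is 2-connected and has degrees at most $\Delta$. It is the ring when $d=1$.

The new edges have at most $2k$ endpoints, so at least $2j$ path interiors are untouched. Choose $2j$ of them, and give half a positive sign and half a negative sign. On a chosen interior with $\ell'$ nodes, set $b_v=\pm\ell/\ell'$. Set $b_v=0$ elsewhere. Then $\mathbf 1^T\mathbf b=0$ and $\|\mathbf b\|^2\ge j\ell\ge n/10$.

Every edge across which $\mathbf b$ changes meets a hub, and the change is at most 1. At a hub, the off-diagonal row sum and column sum of $\mathbf P$ are each at most $1/2$. Hence
$$\|\mathbf Q^T\mathbf b\|_1\le\sum_{u\ne v}P_{uv}|b_u-b_v|\le a.$$
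Since $\|\boldsymbol\Phi\mathbf b\|_\infty\le1$, each additional factor lowers $\mathbf b^T\boldsymbol\Phi\mathbf b$ by at most $a$. So (6) holds for $r\le n/(20a)$. Finally, $a\le5j/d\le15(k+\Delta)/\Delta$.

*A common estimate for parts b and c.* Suppose that every matrix of the sequence satisfies $\mathbf Q\mathbf b=\mathbf Q^T\mathbf b$ and $\mathbf b^T\mathbf Q\mathbf b\le\xi\|\mathbf b\|^2$. The inequality $\|(2\mathbf P-\mathbf I)\mathbf y\|\le\|\mathbf y\|$ is equivalent to $\mathbf y^T\mathbf Q\mathbf y\le\|\mathbf y\|^2-\|\mathbf P\mathbf y\|^2$. The Cauchy–Schwarz inequality for the positive semidefinite matrix $(\mathbf Q+\mathbf Q^T)/2$ then gives
$$\mathbf b^T(\mathbf y-\mathbf P\mathbf y)\le\sqrt\xi\,\|\mathbf b\|\sqrt{\|\mathbf y\|^2-\|\mathbf P\mathbf y\|^2}.$$
Apply this along the $r$ factors of $\boldsymbol\Phi$, starting from $\mathbf y=\mathbf b$. The quantities under the last root sum to at most $\|\mathbf b\|^2$. Therefore
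$$\mathbf b^T\boldsymbol\Phi\mathbf b\ge\big(1-\sqrt{r\xi}\big)\|\mathbf b\|^2.$$
If $\|\mathbf b\|^2\ge n/10$, then (6) holds for $r\le1/(4\xi)$.

*Part b.* Let $q=4j$ and $\ell=\lfloor c/(4q)\rfloor$. Then $\ell\ge1$ and $\ell\ge c/(32j)$.

Start with a central ring of $q$ nodes. To each of them attach an arm, consisting of a path of $\ell$ edges that ends at a node of its own cycle. Distribute the nodes so that these $q$ cycles have $M$ or $M+1$ nodes, where $M=\lfloor n/q\rfloor-\ell$. Since $n/q\ge4\ell$, we have $M\ge3$ and $M\ge n/(2q)=n/(8j)$. The graph has degrees at most 3 and $q(\ell+1)\le c$ cut nodes.

Choose $2j$ arms that no new edge touches outside the central ring, and give half of them each sign. On a chosen arm, let $\mathbf b$ change linearly along the path, from 0 at the central ring to a constant value on the cycle. Choose the magnitudes of these constants in $[3/4,1]$ so that all chosen arms have the same absolute sum. This is possible because $M/(M+1)\ge3/4$. Set $\mathbf b=0$ elsewhere. Then $\mathbf 1^T\mathbf b=0$ and $\|\mathbf b\|^2\ge jM\ge n/8$.

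The vector $\mathbf b$ changes only across bridges of the enlarged graph. A doubly stochastic matrix carries equal weight in both directions across every cut, so $P_{uv}=P_{vu}\le1/2$ on a bridge. Hence $\mathbf Q\mathbf b=\mathbf Q^T\mathbf b$, and
$$\mathbf b^T\mathbf Q\mathbf b\le2j\ell\cdot\frac1{2\ell^2}=\frac j\ell.$$
The common estimate applies with $\xi=8j/(\ell n)$, and $1/(4\xi)\ge nc/(1024j^2)$.

*Part c.* Use the ring of part a, with $d=1$, and the same signed interiors. Put $b_v=\pm\sin(\pi i/(\ell+1))$ at the $i$th node of a chosen interior, for $1\le i\le\ell$. Put $b_v=0$ elsewhere. Then $\mathbf 1^T\mathbf b=0$ and $\|\mathbf b\|^2=j(\ell+1)\ge n/10$.

The sum of $(b_u-b_v)^2$ over all edges is $4\sin^2\!\big(\tfrac{\pi}{2(\ell+1)}\big)\|\mathbf b\|^2$. For symmetric admissible weights, the common estimate therefore applies with $\xi=\pi^2/(2(\ell+1)^2)$. This gives $s=\Omega(n^2/j^2)$. ∎
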